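# Lattice walks and ball walks with small steps mix rapidly from the center of a convex body

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subseteq\mathbb R^n$ be a convex body lying between the balls of radius $r$ and $R$ about the origin. The nearest neighbor walk on the lattice points of $K$ can have exponentially small conductance, however large $r$ is. We show that the walk started at the origin is nevertheless within $\varepsilon$ of the uniform distribution after $O(nR^2\log(1/\varepsilon))$ steps, provided that
$$r\ge C\varepsilon^{-2}n^{5/2}\log(nR/\varepsilon r).$$
This holds for every weak lattice graph of $K$, and neither smoothness of $K$ nor a warm start is needed. For weak lattice graphs the exponent $5/2$ is best possible. The same proof shows that the ball walk with sufficiently small steps, of inverse polynomial length relative to $r$, mixes from the origin in time polynomial in $n$, $R/r$ and $1/\varepsilon$.

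## 1. Introduction

The simplest way to generate a random point in a convex body is to start in the middle, make small random steps, and reject every step that leaves the body. The known analyses do not cover this procedure. Dyer, Frieze and Kannan [4] first round off the corners of the body, and they asked whether this is necessary. Faigle, Gademann and Kern [5, Example 2.3] showed that without it the conductance can be at most $2^{-n}$, even for large, well-rounded bodies. The usual remedy, due to Lovász and Simonovits [11], is to start from a distribution that is already roughly uniform (a "warm start"). This is produced by concatenating walks in a growing sequence of bodies.

We show that the simple procedure works as it stands if the steps are small enough. We also determine how small they must be when membership near the boundary is decided by a weak oracle.

We need some notation. Throughout, $n\ge2$, $B_r$ is the ball of radius $r$ about the origin, and $Q=[-\frac12,\frac12]^n$. The letters $c,C$ denote positive absolute constants. Distances between distributions are total variation distances.

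A set $V\subseteq\mathbb Z^n$, with edges joining points at distance 1, is a *weak lattice graph* of $K$ (cf. [5, 11]) if
$$\{z\in\mathbb Z^n\mid z+Q\subseteq K\}\subseteq V\subseteq\{z\in\mathbb Z^n\mid (z+Q)\cap K\ne\emptyset\}.$$
Examples are $K\cap\mathbb Z^n$, the graph of cubes used in [4], and the lattice points accepted by a weak membership oracle with error less than $\frac12$. The *lattice walk* moves to each neighbor in $V$ with probability $1/4n$ and otherwise stays. If $f(A)$ is the number of edges leaving $A$, its $m$-conductance is
$$\phi_m=\min\Big\{\frac{f(A)}{4n(|A|-m)}\ \Big|\ A\subseteq V,\ m<|A|\le|V|/2\Big\}.$$

**Theorem 1.1** (Lovász and Simonovits [11]; cf. [5, Theorem 3.6]). *Let $B_r\subseteq K$, $r\ge n^{3/2}$ and $m\ge3(n^{3/2}/r)\operatorname{vol}K$. Then every weak lattice graph of $K$ has $\phi_m\ge1/(4n\operatorname{diam}K)$.*

Thus $r\gg n^{3/2}$ suffices for rapid mixing from a warm start. Theorem 1.1 says nothing about a walk started at a single point, which might run into one of the small sets that the $m$-conductance ignores. Our main result excludes this.

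**Theorem 1.2.** *Let $B_r\subseteq K\subseteq B_R$ be a convex body, let $0<\varepsilon<\frac12$, and assume that*
$$r\ge C\varepsilon^{-2}n^{5/2}\log\frac{nR}{\varepsilon r}.$$
*On every weak lattice graph of $K$, the lattice walk started at the origin is within $\varepsilon$ of the uniform distribution after $k$ steps, for all $k\ge CnR^2\log(1/\varepsilon)$.*

The order $nR^2$ is needed just to traverse a long box. The additional factor $n$ in the condition on $r$ is also needed.

**Theorem 1.3.** *Let $n^{3/2}\le r\le cn^{5/2}$. There is a polytope $B_r\subseteq K\subseteq B_R$, with $R\le n^C$ and inradius at most $3r$, which has a weak lattice graph with the following property. For all $k\le\exp(cn^{5/2}/r)$, the lattice walk started at the origin is at distance at least $\frac12$ from the uniform distribution after $k$ steps.*

The *ball walk* with step size $\delta$ stays with probability $\frac12$. Otherwise it chooses a uniform point within distance $\delta$ of the current one and moves there if that point lies in $K$.

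**Theorem 1.4.** *Let $B_r\subseteq K\subseteq B_R$ be a convex body, let $0<\varepsilon<\frac12$, and assume that*
$$\delta\le \frac{c\,\varepsilon^2r}{n^2\log(nR/\varepsilon r)}.$$
*The ball walk started at the origin is within $\varepsilon$ of the uniform distribution on $K$ after $k$ steps, for all $k\ge Cn(R/\delta)^2\log(1/\varepsilon)$.*

Rejected steps are counted here. The earlier bounds for the ball walk [6, 9, 12] allow larger steps and are faster, but they either assume a warm start or count accepted steps only. Mixing from a cold start is known for hit-and-run [13] and coordinate hit-and-run [15]. These walks have inverse polynomial spectral gaps (see Kook and Vempala [7] for recent bounds), which the lattice walk and the ball walk in general do not. To our knowledge, Theorems 1.2 and 1.4 are the first polynomial bounds for the latter two walks from a fixed starting point in a general convex body.

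The proof compares the walk with reflected Brownian motion. In fixed dimension such approximations are well known (cf. Burdzy and Chen [2]). The closest quantitative result is that of Bubeck, Eldan and Lehec [1] for a walk that is *projected* back onto $K$. Their pathwise argument uses the contraction property of projections, which rejection lacks. We compare distributions instead, by a variant of Yau's relative entropy method [17] (Section 2). The error at the boundary is controlled by the Li–Yau inequality (Section 3). Theorems 1.2 and 1.4 are proved in Section 4, and Theorem 1.3 in Section 5. Section 6 contains applications.

## 2. Approximate solutions

We treat both walks together. There is a space $\Omega$ with measure $\nu$, a random step $\xi$ with $\mathbf E\,\xi\xi^T=\sigma^2I$, and a number $b$:

* **(L)** $\Omega=\mathbb Z^n$, $\nu$ is counting measure, $\xi$ is uniform on $\{\pm e_i\}$, $\sigma^2=1/n$, $b=\sqrt n$.
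* **(B)** $\Omega=\mathbb R^n$, $\nu$ is Lebesgue measure, $\xi$ is uniform on $B_1$, $\sigma^2=1/(n+2)$, $b=1$.

Let $S\subseteq\Omega$ be bounded and measurable. The *walk on $S$* stays with probability $\frac12$ and otherwise moves from $z$ to $z+\xi$, provided that $z+\xi\in S$. We mostly work in continuous time, with generator
$$Lf(z)=2\sigma^{-2}\,\mathbf E\big[1_S(z+\xi)\,df(z,\xi)\big],\qquad df(z,\xi):=f(z+\xi)-f(z).$$
For a function $G(z,\xi)$, let
$$\langle G\rangle:=\sigma^{-2}\,\mathbf E\int_S1_S(z+\xi)\,G(z,\xi)\,\nu(dz).$$
By symmetry of $\xi$, we have $\int_S g\,Lf\,d\nu=-\langle df\,dg\rangle$. We write $\|\cdot\|$ for the $L^1$-norm and for the corresponding norm on signed measures.

We measure the distance between positive functions on $S$ by the triangular discrimination
$$\chi(\mu,\rho):=\int_S\frac{(\mu-\rho)^2}{\mu+\rho}\,d\nu .$$
Its integrand has bounded derivatives, so a trap contributes no more than the mass it contains. By Cauchy–Schwarz,
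$$\|\mu-\rho\|^2\le\chi(\mu,\rho)\,\|\mu+\rho\|.\tag{2.1}$$

For $F\in\mathbb R$ and $u>0$, let $\Psi(F,u):=\max_{|v|\le2}(4Fv-uv^2)$. This function is jointly convex, and
$$0\le\Psi(F,u)\le\min(4F^2/u,\ 8|F|).\tag{2.2}$$

**Lemma 2.1.** *Let $\mu_t,\rho_t$ be continuously differentiable curves in $L^\infty(S)$, bounded below by a positive constant. Suppose that $\partial_t\mu=L\mu$ and that, for all bounded $g$,*
$$\int_S g\,\partial_t\rho\,d\nu=-\langle(d\rho-F)\,dg\rangle+\int_S g\,e\,d\nu.\tag{2.3}$$
*Then*
$$\frac d{dt}\chi(\mu_t,\rho_t)\le\big\langle\Psi(F(z,\xi),\rho(z))\big\rangle+3\|e\|.$$

**Proof.** Let $u=\mu+\rho$ and $w=(\mu-\rho)/u\in[-1,1]$. The derivative of $\chi$ is
$$\int_S\big[(2w-w^2)\,\partial_t\mu-(2w+w^2)\,\partial_t\rho\big]\,d\nu .$$
By (2.3), this equals
$$-\big\langle 2\,dw\,d(uw)-d(w^2)\,du\big\rangle-\big\langle F\,d(2w+w^2)\big\rangle-\int_S(2w+w^2)\,e\,d\nu.$$
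Expanding gives
$$2\,dw\,d(uw)-d(w^2)\,du=\big(u(z)+u(z+\xi)\big)(dw)^2\ge\rho(z)(dw)^2.$$
Since $|d(2w+w^2)|\le4|dw|$ and $|dw|\le2$, the claim follows. $\square$

## 3. The heat kernel of a convex body

Let $D\subseteq B_R$ be a convex body with smooth boundary and with the origin in its interior. Let $p_t(x)$ be the solution of $\partial_tp=\Delta p$ in $D$, with Neumann boundary condition, that starts from a unit mass at the origin. This is the density of reflected Brownian motion. It is smooth and positive on $D$ for $t>0$.

**Theorem 3.1** (Li and Yau [10]). *For $t>0$,*
$$\frac{|\nabla p|^2}{p}\le\partial_tp+\frac n{2t}\,p.\tag{3.1}$$
*Consequently, for $x,y\in D$ and $0<s<t$,*
$$p_s(x)\le p_t(y)\,(t/s)^{n/2}\exp\frac{|x-y|^2}{4(t-s)}.\tag{3.2}$$

We first collect three standard estimates. Matrices carry the Hilbert–Schmidt norm.

**Lemma 3.2.**

(i) *We have $\int_D|x|^2p_t\le2nt$, and $\int_De^{\alpha|x|^2/4t}p_t\le(1-\alpha)^{-n/2}$ for $0\le\alpha<1$.*

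(ii) *We have $\int_D|p_t-1/\operatorname{vol}D|\le4\cdot2^{-t/2R^2}$.*

(iii) *For $t_0>0$,*
$$\int_{t_0}^\infty\!\!\int_D\Big(\frac{|\nabla^2p|^2}p+\frac{|\nabla p|^4}{p^3}\Big)dx\,dt\le\frac{Cn^2}{t_0}.$$

**Proof.** ad (i): Let $f$ be either of the two functions integrated against $p_t$. Put $v_s(x)=\mathbf Ef(x+\sqrt{2(t-s)}\,G)$, with $G$ standard Gaussian. Then $v_s$ is radially nondecreasing, so its outward normal derivative $\partial_{\rm n}v_s$ is nonnegative. Hence
$$\frac d{ds}\int_Dp_sv_s=-\int_{\partial D}p_s\,\partial_{\rm n}v_s\le0,$$
and $\int_Dp_tf\le v_0(0)$.

For (ii) and (iii), recall that on the boundary of a convex body, $\partial_{\rm n}u=0$ implies $\partial_{\rm n}|\nabla u|^2\le0$.

ad (ii): If $u$ is a Neumann solution, then $2t|\nabla u|^2+u^2$ is a subsolution of the heat equation with nonpositive normal derivative. The maximum principle gives $2t|\nabla u_t|^2\le\sup u_0^2$. Applying this to $u$ minus a constant, we see that the oscillation of $u$ is halved in time $2R^2$. The claim follows by duality.

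ad (iii): Let $h=\log p$ and $I(t)=\int_Dp|\nabla h|^2$. By (3.1), $I(t)\le n/2t$. Bochner's formula gives
$$I'(t)=-2\int_Dp|\nabla^2h|^2+\int_{\partial D}p\,\partial_{\rm n}|\nabla h|^2\le-2\int_Dp|\nabla^2h|^2.$$
Hence $\int_{t_0}^\infty\int_Dp|\nabla^2h|^2\le n/4t_0$. Integrating by parts, we get
$$\int_Dp|\nabla h|^4=-\int_Dp\big(|\nabla h|^2\Delta h+2\nabla h^T\nabla^2h\,\nabla h\big)\le3\sqrt n\int_Dp|\nabla^2h|\,|\nabla h|^2.$$
So $\int p|\nabla h|^4\le9n\int p|\nabla^2h|^2$ by Cauchy–Schwarz. Finally, $|\nabla^2p|^2/p\le2p(|\nabla^2h|^2+|\nabla h|^4)$. $\square$

We know nothing about the behavior of the walk near the boundary. We therefore need to show that little happens there under the heat flow. Let $\Pi$ be the nearest point map onto $D$, and extend $p$ to $\mathbb R^n$ by
$$q_t(x):=p_t(\Pi x).$$
For $\lambda<1$, consider the layer $\Lambda:=\lambda^{-1}D\setminus\lambda D$.

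**Proposition 3.3.** *Let $\lambda=1-8\eta$, with $0<\eta\le c/n$. Then*
$$\int_\Lambda q_t\le Cn\eta\qquad\text{for all }t>0,\tag{3.3}$$
*and for $0<t_0\le T$,*
$$\int_{t_0}^T\!\!\int_\Lambda\Big(\frac{|\nabla q|^2}q+|\partial_tq|\Big)dx\,dt\le Cn^2\eta\Big(1+\log\frac T{t_0}\Big).\tag{3.4}$$

**Proof.** Let $x\in\lambda^{-1}D$ and $y=\lambda x$. Since $\Pi$ is 1-Lipschitz and fixes $y$, we have $|\Pi x-y|\le(1-\lambda)|x|$. Put $t'=t/\lambda$ and $\alpha=(1-\lambda)/\lambda^2$. By (3.2),
$$q_t(x)\le\lambda^{-n/2}p_{t'}(y)\,e^{\alpha|y|^2/4t'}.$$
Lemma 3.2(i) now yields
$$\int_{\lambda^{-1}D}q_t\le\lambda^{-3n/2}(1-\alpha)^{-n/2}\le1+Cn\eta.$$

Next apply (3.2) to the points $x\in D$ and $\lambda x$ at times $\lambda t$ and $t$. This gives
$$\int_{\lambda D}p_t\ge\lambda^{3n/2}\int_Dp_{\lambda t}(x)\,e^{-(1-\lambda)|x|^2/4t}\,dx\ge\lambda^{3n/2}\Big(1-\frac{(1-\lambda)n}2\Big)\ge1-Cn\eta.$$
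Subtracting proves (3.3).

Almost everywhere, $|\nabla q(x)|\le|\nabla p(\Pi x)|$. Hence (3.1) implies
$$\frac{|\nabla q|^2}q\le\partial_tq+\frac n{2t}\,q\qquad\text{and}\qquad|\partial_tq|\le\partial_tq+\frac nt\,q.$$
Integrate over $[t_0,T]\times\Lambda$ and use (3.3). $\square$

## 4. Mixing from the center

Theorems 1.2 and 1.4 are special cases of the following result, in which $S$ need only be approximately convex.

**Theorem 4.1.** *Let $B_r\subseteq K\subseteq B_R$ be a convex body and let $0<\varepsilon<\frac12$. In either case* (L) *or* (B), *suppose that*
$$(1-\eta)K\cap\Omega\subseteq S\subseteq(1+\eta)K,\qquad\frac br\le\eta\le\frac{c\,\varepsilon^2}{n^2\log(nR/\varepsilon r)}.$$
*Then the walk on $S$ started at the origin is within $\varepsilon$ of the uniform distribution after $k$ steps, for all $k\ge CnR^2\log(1/\varepsilon)$.*

For Theorem 1.2, take $\eta=\sqrt n/r$ and note that $Q\subseteq\eta K$. For Theorem 1.4, scale so that $\delta=1$ and take $\eta=1/r$.

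For the three lemmas below we assume only the two inclusions for $S$ and $b/r\le\eta\le c/n$. Choose a smooth convex body $D$ with $(1-4\eta)K\subseteq D\subseteq(1-3\eta)K$, and let $p,q,\lambda,\Lambda$ be as in Section 3. Since $B_{b+1}\subseteq2\eta K$, we have
$$(D+B_{b+1})\cap\Omega\subseteq S,\qquad S+B_{b+1}\subseteq\lambda^{-1}D,\qquad\lambda D+B_2\subseteq D.\tag{4.1}$$

We transfer $q$ to $S$ by means of an even probability density $\varphi$, supported in $B_b$. In case (L), let
$$\varphi(y)=\prod_i(1-|y_i|)_+.$$
In case (B), let
$$\varphi(y)=\frac{2(n+2)}{n\operatorname{vol}B_1}\int_{|y|}^1(s^{1-n}-s)\,ds\qquad(|y|\le1).$$
Let $U$ have density $\varphi$ and let $\theta$ be uniform on $[0,1]$, with $U,\theta,\xi$ independent. Put
$$Z:=\begin{cases}(\xi^TU)\,\xi&\text{in case (L)},\\ U&\text{in case (B)},\end{cases}\qquad\qquad Y:=U+\theta\xi-Z.$$
These variables have the following properties.

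(a) $|U|,|Y|\le b$, $|Z|\le1$, and $\mathbf EZZ^T\preceq I/n\preceq3\sigma^2I$.

(b) If $z$ is distributed according to $\nu$, then $z+U$ (given $\xi,\theta$) and $z+Y$ (given $\xi,Z$) are distributed according to Lebesgue measure.

(c) For bounded $g$, put $\hat g(x)=\int\varphi(x-z)g(z)\,\nu(dz)$. For every bounded vector field $v$ with compact support,
$$\int\nabla\hat g^{\,T}v\,dx=\sigma^{-2}\,\mathbf E\int_\Omega dg(z,\xi)\,\xi^Tv(z+Y)\,\nu(dz).$$

Property (a) is immediate, and so is (b) in case (B). In case (L), both vectors in (b) are conditionally uniform modulo $\mathbb Z^n$.

As to (c), in case (L) the function $\hat g$ is the multilinear interpolation of $g$. Its derivative is
$$\partial_i\hat g(x)=\sum_z dg(z,e_i)\,1_{[0,1]}(x_i-z_i)\prod_{j\ne i}(1-|x_j-z_j|)_+ .$$
The kernel here is the density of $z+Y$ given $\xi=e_i$, and $\xi=-e_i$ makes the same contribution.

In case (B), the vector measure $A\mapsto\mathbf E[\xi1_A(\theta\xi)]$ has density
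$$\frac{y}{\operatorname{vol}B_1}\int_{|y|}^1\theta^{-n-1}d\theta=-\frac{\sigma^2}2\nabla\varphi(y).$$
So the left side of (c) equals $-2\sigma^{-2}\mathbf E\int g(z)\,\xi^Tv(z+\theta\xi)\,dz$. The substitution $(z,\xi,\theta)\mapsto(z+\xi,-\xi,1-\theta)$ shows that the right side has the same value.

Our approximate solution is
$$\rho_t(z):=\mathbf E\,q_t(z+U),\qquad z\in S.$$
By (b), (4.1), (3.3) and Lemma 3.2(ii),
$$\|\rho_t\|\le2,\qquad\|\rho_t-1/\operatorname{vol}D\|\le C\big(n\eta+2^{-t/2R^2}\big).\tag{4.2}$$

**Lemma 4.2.** *Let $0<t_0\le T$ and $\tilde\mu_T=e^{(T-t_0)L}\rho_{t_0}$. Then*
$$\chi(\tilde\mu_T,\rho_T)\le C\Big(\frac{n^2}{t_0}+n^2\eta\Big(1+\log\frac T{t_0}\Big)\Big).$$

**Proof.** We first verify (2.3). Write $\partial_\xi=\xi^T\nabla$ and put
$$e(z):=\mathbf E\big[(1_{\mathbb R^n\setminus D}\,\partial_tq)(z+U)\big],\qquad J(z,\xi):=\mathbf E\big[(1_D\,\partial_\xi p)(z+Y)\mid\xi\big].$$
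By (b) and (4.1), $\|e\|\le\int_\Lambda|\partial_tq|$. If $J(z,\xi)\ne0$, then $z$ and $z+\xi$ lie in $S$, again by (4.1). Extend $g$ by zero outside $S$. The Neumann condition and (c) give
$$\int_Sg\,(\partial_t\rho-e)\,d\nu=\int_D\hat g\,\Delta p=-\int_D\nabla\hat g^{\,T}\nabla p=-\langle J\,dg\rangle.$$
Thus (2.3) holds with $F=d\rho-J$. Since $U+\theta\xi=Y+Z$, we have $F=\mathbf E[F_0\mid\xi]$, where
$$F_0:=\partial_\xi q(z+Y+Z)-(1_D\,\partial_\xi p)(z+Y).$$
Put $u_0:=q(z+U)$. By Jensen's inequality,
$$\langle\Psi(F,\rho)\rangle\le\sigma^{-2}\,\mathbf E\int_S\Psi(F_0,u_0)\,\nu(dz).\tag{4.3}$$

Fix $z$ and the random variables. Let $\gamma$ be the polygonal path from $z+U$ through $z+Y+Z$ to $z+Y$. It has length at most 2 and lies in $\lambda^{-1}D$. By (b) and Fubini's theorem, we may assume that the Lipschitz function $q$ is differentiable at the vertices of $\gamma$ and almost everywhere along it. Let $M=\max_\gamma q$. For $j\in\{2,4\}$, let
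$$A_j:=\int_0^1\Big[\frac{|\partial_\xi q|^j}{q^{j-1}}(z+U+s\theta\xi)+\frac{|\partial_Zq|^j}{q^{j-1}}(z+Y+sZ)\Big]ds.$$

**Claim.** *If $F_0^2\le M\Theta$, then $\Psi(F_0,u_0)\le16\Theta+CA_j$ for both values of $j$.*

If $u_0\ge M/4$, this follows from the first bound in (2.2). Otherwise $q^{1/j}$ varies by at least $(1-4^{-1/j})M^{1/j}$ along $\gamma$. Hölder's inequality then gives $M\le CA_j$, and the second bound in (2.2) gives $\Psi\le8\sqrt{M\Theta}\le4M+4\Theta$. This proves the claim.

*Case 1: $\gamma\subseteq D$.* Here $F_0=\int_0^1Z^T\nabla^2p(z+Y+sZ)\,\xi\,ds$. By Cauchy–Schwarz, the claim applies with
$$\Theta=\int_0^1\frac{|\nabla^2p\,\xi|^2}p(z+Y+sZ)\,ds.$$
We take $j=4$, and note that $|\partial_vp|^4\le|\nabla p|^2|\partial_vp|^2$ for $|v|\le1$.

*Case 2: $\gamma\not\subseteq D$.* Then $\gamma\subseteq\Lambda$ by (4.1). The claim applies with
$$\Theta=2\,\frac{|\partial_\xi q|^2}q(z+Y+Z)+2\,\frac{|\partial_\xi q|^2}q(z+Y),$$
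and we take $j=2$.

Now integrate in (4.3). By (b), every term from Case 1 is bounded by an integral over $D$, and every term from Case 2 by an integral over $\Lambda$. Each term is a quadratic form in $\xi$ or in $Z$, so averaging cancels the factor $\sigma^{-2}$, by (a). We obtain
$$\langle\Psi(F,\rho)\rangle\le C\int_D\Big(\frac{|\nabla^2p|^2}p+\frac{|\nabla p|^4}{p^3}\Big)+C\int_\Lambda\frac{|\nabla q|^2}q.$$
The result follows from Lemma 2.1, Lemma 3.2(iii) and (3.4). $\square$

Up to a suitable time $t_0$ the walk is unlikely to meet the boundary, so a central limit theorem applies. Let $W_t$ be the continuous time walk on all of $\Omega$, started at the origin. Let $\Gamma_t$ be the density of $N(0,2tI)$. Put $\omega(t)=n/t$ in case (L) and $\omega(t)=(n^2/t)^{1/3}$ in case (B).

**Lemma 4.3.** *The law of $W_t$ is within $C\omega(t)$ of the law with $\nu$-density $z\mapsto\mathbf E\,\Gamma_t(z+U)$.*

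**Proof.** In case (L) both laws are products. The factors are at distance $O(1/t)$, by the local limit theorem for symmetric lattice variables [16, Chapter VII].

In case (B) we may assume that $\omega=\omega(t)\le\frac12$. The number $k$ of steps is Poisson with mean $\bar k=2t/\sigma^2\ge n^3/\omega^3$. By Chebyshev's inequality, $|k/\bar k-1|\le\omega n^{-3/2}$ except with probability $\omega$. Fix such a $k$. Let $W=\xi_1+\dots+\xi_k$ and $G\sim N(0,k\sigma^2I)$. The law of $G$ is within $C\omega$ of $N(0,2tI)$.

Both $W$ and $G$ have radial log-concave densities. Translating such a law by $v$ moves it by the probability that the first coordinate lies in $[-|v|/2,|v|/2]$. This is at most $|v|/\sqrt t$, since a log-concave density on the line is bounded by the reciprocal of its standard deviation. Let $H\sim N(0,(n/\omega)I)$ be independent of the other variables. It follows that adding $H$ or $U$ moves either law by at most $\omega$.

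It remains to compare $W+H$ with $G+H$. Replace the $\xi_j$ by $N(0,\sigma^2I)$ vectors, one at a time. At the $j$th replacement, the other summands include a Gaussian with covariance $v_jI$, where $v_j=n/\omega+(j-1)\sigma^2$. The exchanged vectors have equal moments up to order three, and their norms have fourth moments at most 1. By Taylor's formula in $L^1$, the replacement costs at most $C/v_j^2$. These costs add up to at most $C\omega$. $\square$

Let $\mu_t$ be the law of the continuous time walk on $S$, started at the origin.

**Lemma 4.4.** *In the notation of Lemma 4.2,*
$$\|\mu_T-\tilde\mu_T\|\le C\big(nt_0/r^2+n\eta+\omega(t_0)\big).$$

**Proof.** A Markov semigroup is a contraction, so it suffices to bound $\|\mu_{t_0}-\rho_{t_0}\|$. Both $W_t$ and unreflected Brownian motion are martingales with mean square norm $2nt$. By Doob's inequality, each leaves $B_{r/4}$ before time $t_0$ with probability at most $32nt_0/r^2$.

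Up to an error of this order, $\mu_{t_0}$ is therefore the law of $W_{t_0}$, and $p_{t_0}$ equals $\Gamma_{t_0}$. By (3.3), $\rho_{t_0}$ is within $Cn\eta$ of the function $z\mapsto\mathbf E(1_Dp_{t_0})(z+U)$, which vanishes outside $S$. Now apply (b) and Lemma 4.3. $\square$

**Proof of Theorem 4.1.** It suffices to obtain the distance $C\varepsilon$. Let $t_0=\varepsilon r^2/n$. Choose $T\ge2R^2\log_2(1/\varepsilon)$, of this order, such that $N=2T/\sigma^2$ is an integer. Since $r\ge n^2/\varepsilon^2$, we have $t_0\ge n^3/\varepsilon^3$. Moreover, $1+\log(T/t_0)\le C\log(nR/\varepsilon r)$.

Lemma 4.4 gives $\|\mu_T-\tilde\mu_T\|\le C\varepsilon$. Lemma 4.2 gives $\chi(\tilde\mu_T,\rho_T)\le C\varepsilon^2$, so $\|\tilde\mu_T-\rho_T\|\le C\varepsilon$ by (2.1). By (4.2), the probability measure $\mu_T$ is within $C\varepsilon$ of a multiple of the uniform distribution. Hence it is within $2C\varepsilon$ of the uniform distribution itself.

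Finally, we return to discrete time. By time $T$ the continuous time walk makes $\operatorname{Poisson}(N)$ proposals. In $4N$ steps the discrete walk makes $\operatorname{Bin}(4N,\frac12)$ proposals. By the local limit theorem, the latter law is within $C/\sqrt N$ of $N+\operatorname{Poisson}(N)$. Further proposals never increase the distance from the uniform distribution, and the theorem follows. $\square$

## 5. Dead ends

We now prove Theorem 1.3. A fraction of about $n^{3/2}/r$ of the lattice points may be kept or deleted at will. We use these points to build dead ends along the wall of a slowly widening tube. Over a stretch on which the tube doubles in width, its cross-section grows by a factor exponential in $n$. This leaves room for almost $n$ dead ends, each deep enough to hold the walk for a long time.

**The construction.** Let $d=n-1$. After a translation we may use the lattice points $(x,y)\in\mathbb Z\times(\mathbb Z+\frac12)^d$. The *level* of $y$ is $s(y)=\sum_i(|y_i|-\frac12)$. Let $N_s$ be the number of $y$ of level $s$, and let $G_s$ be the lattice graph on the levels $0,\dots,s$. Then
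$$N_s=2^d\binom{s+d-1}{d-1},\qquad|G_s|=\frac{s+d}d\,N_s.$$

Fix a small constant $c_1$, and put
$$\kappa=c_1n^{5/2}/r,\quad s_0=\lceil r\sqrt n\rceil,\quad h=\lceil\kappa s_0/n\rceil,\quad J=\lfloor s_0/h\rfloor-1,\quad w=\lfloor d/2\rfloor-1.$$
The constant $c$ in Theorem 1.3 is chosen much smaller than $c_1$, so that $\kappa$ and $n$ are large. We have
$$n^2\le s_0\le n^3/3,\qquad h\ge\kappa n,\qquad J\ge n/4\kappa.$$
Let $a$ be a sufficiently large fixed power of $n$. Put $\ell=4a$ and $\beta(x)=s_0+\lfloor x/\ell\rfloor$. Define
$$K=\Big\{(x,y)\ \Big|\ -\ell\le x\le(J+1)h\ell-1,\ \ \sum_i|y_i|\le s_0+d-1+x/\ell\Big\}.$$
The starting point is $o=(-\ell/2,\frac12,\dots,\frac12)$. Its distance from every facet is at least $s_0/\sqrt n\ge r$. The inradius of $K$ is at most $(2s_0+d)/\sqrt d\le3r$, and its diameter is at most $n^C$.

The set $V$ contains all lattice points with $x$ in the above range and $s(y)\le\beta(x)$. We call these the *tube*. For each period $j=0,\dots,J-1$, write $x'=x-jh\ell$ and add to $V$

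* the points with $0\le x'\le2a$ and $s(y)\le\beta(x)+w$ (the *gate*);
* the points with $2a<x'\le h\ell-2$ and $\beta(x)+2\le s(y)\le\beta(x)+w$ (the *dead end*).

A lattice point whose unit cube lies in $K$ satisfies $s(y)\le s_0-1+x/\ell$, so it belongs to the tube. Also $V\subseteq K$. Thus $V$ is a weak lattice graph of $K$. Each dead end is attached to the rest of $V$ only through the last layer of its gate.

**Lemma 5.1.** *Let $s\le n^3$. Let $g\ge0$ be a function on $\{0,\dots,2a\}\times G_s$ that is harmonic for $0<x<2a$. Then*
$$\max_yg(a,y)\le3\min_yg(a,y).$$

**Proof.** We first show that the Laplacian of $G_s$ has spectral gap at least $n^{-C}$. The vertex set is the product of $\{\pm1\}^d$ and the simplex $\{u\in\mathbb Z_{\ge0}^d\mid\sum u_i\le s\}$, where $u_i=|y_i|-\frac12$.

By "stars and bars", the simplex is the family of $d$-subsets of a path with $s+d$ vertices. Exchanges along the edges of this path have spectral gap $2-2\cos(\pi/(s+d))$ [3]. Changes of a single sign have gap 2, and the gap of the product is the smaller of the two.

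An exchange is a path of at most two edges of $G_s$, and each edge is used by at most two exchanges. A sign change is an axis-parallel path of at most $2s+1$ edges, and each edge is used by at most $s+1$ of these. Comparing Dirichlet forms gives the bound on the gap.

Let $\bar g$ be the mean of $g(a,\cdot)$. The mean of $g(x,\cdot)$ is affine in $x$, so $g(0,\cdot)+g(2a,\cdot)$ has $\ell^2$-norm at most $2|G_s|\bar g$. Expand $g(x,\cdot)$ in eigenfunctions of the Laplacian. A coefficient $f(x)$ belonging to the eigenvalue $2\cosh\tau-2$ satisfies
$$f(a)=\frac{f(0)+f(2a)}{2\cosh a\tau}.$$
Hence $|g(a,y)-\bar g|\le|G_s|\,\bar g/\cosh(an^{-C})$. Since $\log|G_s|\le Cn\log n$, this is at most $\bar g/2$ by the choice of $a$. $\square$

**Proof of Theorem 1.3.** For $s\le3s_0-1$ we have $N_{s+1}/N_s\ge1+n/4s_0$. Thus $N_s$ grows by a factor of at least $e^{\kappa/8}$ over $h-1$ consecutive levels. Put $\gamma=e^{-\kappa/8}$.

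Regard $V$ as an electrical network with unit conductances (cf. [14, Chapter 2]). Ground the layer $x=Jh\ell$, which we call the *exit*. Join each vertex in the last layer of each dead end to the ground by a conductance $\gamma$. For the walk, this means that at such a vertex it is killed with probability $\gamma/4n$ instead of staying.

Send a unit current from $o$, and let $g\ge0$ be the potential. Let $P_j$ be the current into dead end $j$, and $I_j$ the current through the tube beyond gate $j$. Then $I_{-1}=1$ and $I_{j-1}=I_j+P_j$. The probability of reaching the exit alive is $I_{J-1}$.

Fix $j$. Let $g_j$ be the minimum of $g$ on the layer $x'=a$. We claim that
$$g_j/2\le g\le3g_j\qquad\text{on the layer }x'=2a.\tag{5.1}$$
The upper bound follows from Lemma 5.1 and the maximum principle. For the lower bound, note that a step to the left is always possible when $a<x'<3a$. So $x'$ is a supermartingale there, and from $x'=2a$ the walk reaches $a$ before $3a$ with probability at least $\frac12$.

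Let $\Sigma=\sum_\beta1/N_\beta$, summed over the $h$ values that $\beta(x)$ takes in period $j$. In the tube, at most $|G_\beta|\le4s_0N_\beta/n$ edges join a layer to the next one. By the Nash-Williams inequality, the tube from $x'=2a$ to $x'=h\ell$ has resistance at least $n\ell\Sigma/8s_0$. Hence, by (5.1),
$$I_j\le\frac{24\,g_js_0}{n\ell\Sigma}.\tag{5.2}$$

Next we construct a unit flow from the layer $x'=2a$ through the dead end to the ground. While $\beta$ is constant, let it run parallel to the $x$-axis, spread uniformly over the cross-section. The cross-section has at least $nN_\beta/3$ points, so this costs energy at most $3\ell\Sigma/n$ in total.

Just before $\beta$ increases, collect the flow on the level $\beta+w$. Carry it to the next layer and spread it out again. To pass between levels $s$ and $s+1$, use the Pólya urn rule, which increases $u_i$ with probability $(u_i+1)/(s+d)$. This rule carries the uniform distribution to the uniform distribution. As a unit flow, in either direction, it has energy at most $1/N_s$. So each increase of $\beta$ costs at most $n/N_\beta$.

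The edges to the ground cost at most $3/(\gamma nN_\beta)$, where $\beta$ is the last value in the period. By the choice of $\gamma$, this is at most $3\Sigma/n$. The total energy is therefore at most $5\ell\Sigma/n$. Thomson's principle and (5.1) give
$$P_j\ge\frac{g_jn}{10\,\ell\Sigma}.\tag{5.3}$$

By (5.2) and (5.3), $P_j\ge n^2I_j/240s_0$. For sufficiently small $c_1$, it follows that
$$I_{J-1}\le\Big(1+\frac{n^2}{240s_0}\Big)^{-J}\le\exp\Big(-\frac{n^3}{2000\,\kappa s_0}\Big)\le\frac18.$$
The original walk thus reaches the exit within $k$ steps with probability at most $\frac18+\gamma k$. This is at most $\frac14$ for $k\le e^{\kappa/16}$.

It remains to count vertices. Let $A(s)=\sum_{i\le s}|G_i|=2^d\binom{s+d+1}{d+1}$ and $\beta^*=s_0+Jh$. At most $\ell A(\beta^*+w)$ vertices lie before the exit. There are $\ell\big(A(\beta^*+h-1)-A(\beta^*-1)\big)$ other vertices. Since $h-1-w\ge h/2$,
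$$\frac{A(\beta^*+h-1)}{A(\beta^*+w)}\ge\Big(1+\frac n{4s_0}\Big)^{h/2}\ge4.$$
So at most a quarter of $V$ lies before the exit, while the walk is there with probability at least $\frac34$. $\square$

## 6. Applications

The analysis of Dyer, Frieze and Kannan, as summarized in [5, Example 2.2], makes two assumptions. The body is well-rounded with $r\ge cn^3$, and each of its points lies in an inscribed ball of radius $2n^{3/2}$. By Theorem 1.2, for fixed $\varepsilon$ and large $n$, the second assumption can be dropped if the walk starts at the center. The traps found in [5] are still present, but the walk is unlikely to be caught in them.

At the cost of a longer walk, the error can be made nearly linear in $1/r$. This allows a direct comparison with concatenated chains.

**Corollary 6.1.** *Let $B_r\subseteq K\subseteq B_R$ with $r\ge n^{5/2}$. On every weak lattice graph of $K$, the lattice walk started at the origin is within $Cn^{5/2}(\log R)/r$ of the uniform distribution after $Cn^2R^2\log r$ steps.*

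**Proof.** Put $\varepsilon=n^{5/2}(\log R)/r$, which we may assume to be less than a small constant. Take $\eta=\sqrt n/r$, and choose $t_0$ and $T$ as in the proof of Theorem 4.1. Then $t_0\ge n^4/\varepsilon$ and $\log(T/t_0)\le C\log R$. Lemmas 4.2 and 4.4 give
$$\chi(\tilde\mu_T,\rho_T)\le C\varepsilon,\qquad\|\mu_T-\tilde\mu_T\|\le C\varepsilon.$$
Where $\tilde\mu_T>2\rho_T$, the integrand of $\chi$ is at least $\tilde\mu_T/6$. Together with (4.2), this yields
$$\mu_T(A)\le2|A|/|V|+C\varepsilon\qquad\text{for all }A\subseteq V.$$
This property is preserved by further proposals. As before, it therefore holds for the discrete walk after $CnR^2\log r$ steps.

Now use [12, Corollary 1.5]. If the initial distribution differs from the uniform one by at most $H$ on all sets of size at most $m$, then after $k$ steps the distance is at most
$$H+H\,\frac{|V|}m\Big(1-\frac{\phi_m^2}2\Big)^k.$$
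Take $m=3(n^{3/2}/r)\operatorname{vol}K$. Since $\frac12\le|V|/\operatorname{vol}K\le2$, we have $H\le C\varepsilon$ and $|V|/m\le r$. Theorem 1.1 completes the proof. $\square$

The rounding algorithm of [5] generates lattice points in a body that contains a ball of radius $r$ and has diameter at most $8\beta nr$, where $\beta=n+3$. Its concatenated chains reach the error $O(n^{5/2}(\log\beta)/r)$ in $O(n^6\beta^2r^2\log\beta\,\log(\beta nr))$ steps. By Corollary 6.1, a single walk from a lattice point nearest to the center reaches the error $O(n^{5/2}\log(\beta nr)/r)$ in $O(n^4\beta^2r^2\log r)$ steps.

**Remarks.** (i) The proof of Theorem 1.3 uses the freedom in the definition of a weak lattice graph. We do not know whether $5/2$ is the right exponent for the particular graph $K\cap\mathbb Z^n$.

(ii) We do not claim that the step size in Theorem 1.4 is optimal. From a warm start, steps of order $r/\sqrt n$ are admissible [6].
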